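\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\hQ}{\widehat{\mathbb{Q}}}
\newcommand{\tQ}{\widetilde{\mathbb{Q}}}
\newcommand{\Pt}{\mathbb{P}^{\otimes t}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\hw}[1]{\widehat{w}^{(#1)}}
\newcommand{\dd}{\,\mathrm{d}}
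\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf Capture and Propagate Sampling Error:\\ Near-Optimal Wasserstein Tubes for Incrementally Stable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data-driven Wasserstein tube is usually built by enclosing the noise distribution in a ball and pushing that ball through the dynamics. With $n$ samples of an $r$-dimensional noise, this charges an error of order $n^{-1/r}$ at every time step. We show that these errors do not add up. Consider a known nonlinear, time-varying system that is incrementally stable with memory $\tau$, where marginal stability ($\tau=\infty$) is allowed. The noise is i.i.d.\ and bounded, and otherwise arbitrary. For $r\ge3$ and horizons $t\le n/2$, the law of the entire trajectory lies, with high probability, in a $1$-Wasserstein ball for the uniform norm around an explicit resampling distribution. For fixed state dimension and gains, the radius has order $\min\{t,\tau\}/\sqrt n+(t/n)^{1/r}$, times $\log^{5/2}(2t)$. Up to this logarithm, no construction does better in the worst case over such systems. For the state at a single time $t\le n/2$, we find the optimal order with no logarithmic loss, in the $p$-Wasserstein distance with $p\in\{1,2\}$ and $r\ne2p$. For linear systems, the latter bound holds at every horizon and for the usual center. In the marginally stable case, the number of samples needed for a radius $\varepsilon\le1$ drops from $(t/\varepsilon)^r$ to $t^2/\varepsilon^2+t/\varepsilon^r$, up to logarithms.
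\end{abstract}

\section{Introduction}

When the noise acting on a dynamical system is known only through samples, so is the law of its trajectories. A robust design then needs a set of distributions that contains this law with high probability, and the size of that set determines how conservative the design is.

Aolaritei, Lanzetti, and D\"orfler~\cite{ALD} obtain such a set by capturing the noise distribution in an Optimal Transport (OT) ambiguity set and propagating it through linear dynamics. The approach extends to nonlinear maps~\cite{ALCD} and underlies Wasserstein tube MPC~\cite{AFLD}. Related bounds appear for observed dynamic processes~\cite{BCM} and in the perturbation theory of Markov chains~\cite{RS}. Its main weakness is that the slow nonparametric error of the empirical distribution~\cite{FG} is paid once for every time step that the system remembers. Recent work circumvents this growth by learning state distributions from independent trajectories~\cite{GHLL}, by interrupting the propagation to relearn them from fresh data~\cite{FBH}, or by optimizing over nonconvex sets of product distributions~\cite{KFT}.

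This leaves a basic question: \emph{how small can a valid tube be, given $n$ noise samples and a horizon $t$?} We answer it for known incrementally stable systems (Assumption~\ref{ass}) with bounded i.i.d.\ noise in $\R^r$. Let $b$ be the smaller of the horizon and the memory of the system, and let $n\ge2t$. For fixed state dimension, gains, and confidence level, we prove the following.
\begin{itemize}
\item \textit{Trajectories}. For $r\ge3$, the joint law of $(x_1,\dots,x_t)$ is captured in a single $1$-Wasserstein ball for the uniform norm. Its radius has order $b/\sqrt n+(t/n)^{1/r}$, up to a factor $\log^{5/2}(2t)$; see Theorem~\ref{thm:path}.
\item \textit{States}. For $r\neq2$, the law of $x_t$ is captured with a $1$-Wasserstein radius of order $b/\sqrt n+(b/n)^{1/r}$. For the quadratic cost used in~\cite{ALD} and $r\ne4$, one adds $(b/\sqrt n)^{1/2}$; see Theorem~\ref{thm:state}.
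\item \textit{Optimality}. Each of these terms is necessary for some linear system in the class, whatever center is used; see Theorem~\ref{thm:lower}.
\end{itemize}
Thus only the parametric error $n^{-1/2}$ accumulates linearly. For the nonparametric error, the horizon merely divides the sample size. The noise needs no density, and the dynamics need not be differentiable.

The proof brings together ideas from three areas. We use the multiscale method for empirical measures~\cite{Dudley,WB}. We adapt to nonlinear flows the binary tree mechanism of differential privacy~\cite{DNPR,CSS}. Finally, we control the fluctuations of a random distribution through Markov type~\cite{Ball,NPSS}, a property studied for Wasserstein spaces in~\cite{ANN}. The outcome resembles the strong approximation of random walks~\cite{KMT}, but it concerns nonlinear recursions and involves no Gaussian limit.

\subsection{Mathematical Preliminaries and Notation}

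We write $[t]=\{1,\dots,t\}$ and $|\cdot|$ for the Euclidean norm. A trajectory $\mathbf x=(x_1,\dots,x_t)$ is measured in the uniform norm $\|\mathbf x\|_\infty=\max_s|x_s|$. The symbols $F_\#\mu$, $\mu^{\otimes t}$, and $\mu*\nu$ denote pushforward, product, and convolution. The total variation distance and the relative entropy are $\TV$ and $\KL$. The letters $C,c>0$ denote universal constants that may change from line to line.

\begin{definition}
For distributions $\mu,\nu$ on a normed space, $W_p(\mu,\nu)$ is the infimum of $(\E\|X-Y\|^p)^{1/p}$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. The norm is $|\cdot|$ for states and $\|\cdot\|_\infty$ for trajectories. The OT ambiguity set with center $\nu$ and radius $\varepsilon$ is $\mathbb B^p_\varepsilon(\nu)=\{\mu:W_p(\mu,\nu)\le\varepsilon\}$.
\end{definition}

We use Kantorovich duality and the joint convexity of $W_p^p$~\cite{Villani}. Random errors are measured in the sub-Gaussian norm $\|X\|_\psi=\sup_{m\ge2}m^{-1/2}(\E|X|^m)^{1/m}$. By Markov's inequality, for $\beta\in(0,1)$,
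\begin{equation}\label{eq:tail}
|X|\le C\|X\|_\psi\sqrt{\log(2/\beta)}\quad\text{with probability at least }1-\beta.
\end{equation}

\section{Capture Sampling Error}

This section specifies the class of systems and the center of the ambiguity set.

\subsection{Incrementally Stable Systems}

Consider the known closed-loop system
\begin{equation}\label{eq:sys}
x_k=f_k(x_{k-1},w_k),\qquad k\in[t],
\end{equation}
with a deterministic initial state $x_0\in\R^d$. The $w_k$ are i.i.d.\ with an unknown law $\P$ on a compact set $\cW\subset\R^r$. After rescaling, $\cW$ has diameter at most $1$. For $\bw=(w_1,\dots,w_t)$, we write $F(\bw)=(x_1,\dots,x_t)$ and $F_t(\bw)=x_t$.

\begin{assumption}\label{ass}
There are gains $L>0$, $M\ge1$ and a memory $\tau\in[1,\infty]$ such that:
\begin{itemize}
\item[(i)] $|f_k(x,w)-f_k(x,w')|\le L|w-w'|$ for all $k\in[t]$, $x\in\R^d$, and $w,w'\in\cW$.
\item[(ii)] For every $\bw\in\cW^t$, the solutions of $x_k=f_k(x_{k-1},w_k)+\xi_k$ from $x_0$, under any two input sequences $\xi,\xi'$, satisfy
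\[
|x_s-x'_s|\le M\sum_{k\le s}e^{-(s-k)/\tau}|\xi_k-\xi'_k|,\qquad s\in[t].
\]
\end{itemize}
We set $b=\min\{t,\lceil\tau\rceil\}$.
\end{assumption}

\begin{remark}
For finite $\tau$, (ii) is exponential incremental input-to-state stability. It holds if every $f_k(\cdot,w)$ is $e^{-1/\tau}$-Lipschitz in a common norm lying between $|\cdot|$ and $M|\cdot|$. The case $\tau=\infty$ includes integrators, undamped oscillators, and all nonexpansive dynamics.
\end{remark}

\subsection{The Resampling Distribution}

We observe i.i.d.\ samples $\hw1,\dots,\hw n$ from $\P$, with empirical distribution $\hP$.

\begin{definition}
For $t\le n$, the \emph{resampling distribution} $\hQ$ is the law, given the samples, of $(\hw{I_1},\dots,\hw{I_t})$, where $I:[t]\to[n]$ is a uniformly random injection.
\end{definition}

This is the distribution behind U-statistics and subsampling~\cite{Hoeffding,PR}. To draw from $F_\#\hQ$, one shuffles the samples and feeds the first $t$ of them to~\eqref{eq:sys}.

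Now partition $\cW$ into $N$ Borel cells, and call the cell containing a point its \emph{label}. Let
\begin{equation}\label{eq:tQ}
\tQ=\E\big[\hQ\ \big|\ \text{labels of }\hw1,\dots,\hw n\big].
\end{equation}
For $N=1$ we have $\tQ=\Pt$. In general, $\tQ$ retains the error in the cell frequencies and discards the positions within the cells. The next lemma, a relative of the finite de Finetti theorem~\cite{DF}, bounds this part of the error.

\begin{lemma}\label{lem:labels}
If $n\ge2t$, then $\|\TV(\tQ,\Pt)\|_\psi\le C\sqrt{tN/n}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:labels}.
\end{proof}

The sequence of labels is therefore nearly correct in law as long as $N\ll n/t$, that is, down to cells of diameter about $(t/n)^{1/r}$. The difficulty is to show that the $t$ errors within the cells do not build up in the state.

\section{Propagate Sampling Error}

We first review what existing arguments give, and then state the main results.

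\subsection{Existing Approaches and their Limits}\label{sec:naive}

For this comparison, let $\tau=\infty$, $M=L=1$, and $d=r>4$, so that $W_1(\hP,\P)$ and $W_2(\hP,\P)$ have worst-case order $n^{-1/r}$. Coupling the noise step by step, as in~\cite{ALD,ALCD,FBH}, gives a radius of order $tn^{-1/r}$.

\begin{example}\label{ex:limits}
Two obstructions limit any improvement of this bound.
\begin{itemize}
\item For $x_k=x_{k-1}+w_k$, shifting the noise by $\varepsilon$ shifts $x_t$ by $t\varepsilon$. No argument that uses only $W_p(\hP,\P)\le\varepsilon$ can do better, even if it is restricted to i.i.d.\ noise.
\item Let $\P$ be uniform on a ball of diameter $1$, and consider the scalar system $x_k=x_{k-1}+\min_i|w_k-\hw i|$ with $x_0=0$. Then $x_t=0$ under $\hQ$, while its true mean is at least $ctn^{-1/r}$. No better bound can hold for all systems simultaneously.
\end{itemize}
\end{example}

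An improvement must therefore use that the samples are random and that the system does not depend on them. Two partial remedies are known. For linear systems, centered errors add in mean square~\cite{BF}, which gives $t/\sqrt n+\sqrt t\,n^{-1/r}$. For nonlinear systems, one can cut the data into $n/t$ independent trajectories, as in~\cite{GHLL,FBH}. Since $x_t$ has spread $\sqrt t$, the rate of~\cite{FG} then gives $\sqrt t\,(t/n)^{1/r}$ for the law of $x_t$. Both bounds require at least of order $t^{r/2}$ samples to certify a constant radius. We will see that $t^2$ suffice, up to logarithms, even for the whole trajectory.

\subsection{Propagation to Trajectories and States}

\begin{theorem}[Trajectories]\label{thm:path}
Let Assumption~\ref{ass} hold, and let $r\ge3$, $n\ge2t$, and $\beta\in(0,1)$. For every distribution $\P$ on $\cW$, with probability at least $1-\beta$, we have $F_\#\Pt\in\mathbb B^1_\varepsilon(F_\#\hQ)$ with
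\begin{equation}\label{eq:path}
\varepsilon=CM^2L\sqrt{d\log(2/\beta)}\;\log^{5/2}(2t)\left[\frac b{\sqrt n}+\Big(\frac tn\Big)^{1/r}\right].
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

In words, a true trajectory and a resampled one can be coupled so that their largest deviation over the whole horizon has mean at most $\varepsilon$. The coupling need not be causal.

The mechanism is as follows. Fix cells of diameter $\delta$. We blur the trajectory by $\delta$ times a power of $\log(2t)$, using Gaussian perturbations arranged on a binary tree of time intervals. After blurring, moving one noise term within its cell changes the law of the trajectory by a likelihood ratio of moderate size. The many unlikely ways in which a given sample can enter the trajectory then merge into one small displacement. An Efron--Stein inequality in Wasserstein space shows that the displacements due to different samples add in mean square. It remains to apply Lemma~\ref{lem:labels} and to sum over dyadic values of $\delta$.

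For a single state, the logarithms disappear and the horizon enters only through $b$. Define
\[
\rho_p(b,n)=\frac b{\sqrt n}+\Big(\frac b{\sqrt n}\Big)^{1/p}+\Big(\frac bn\Big)^{1/r}.
\]

\begin{theorem}[States]\label{thm:state}
Let Assumption~\ref{ass} hold, and let $p\in\{1,2\}$, $r\ne2p$, $n\ge2t$, and $\beta\in(0,1)$. For every distribution $\P$ on $\cW$, with probability at least $1-\beta$, we have $(F_t)_\#\Pt\in\mathbb B^p_\varepsilon((F_t)_\#\hQ)$ with
\begin{equation}\label{eq:state}
\varepsilon=CML\sqrt{d\log(2/\beta)}\;\rho_p(b,n).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:state}.
\end{proof}

\subsection{Optimality of the Radii}

For a given system, call a radius $\varepsilon$ \emph{valid} if there is a center, computed in any measurable way from the $n$ samples, whose $\varepsilon$-ball contains the true law with probability at least $3/4$ for every $\P$ on $\cW$.

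\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d=r$, $\cW=\{w:|w|\le1/2\}$, $x_0=0$, $n\ge t$, $\tau\in[1,\infty]$, and $a=e^{-1/\tau}$. Both systems below satisfy Assumption~\ref{ass} with $M=L=1$.
\begin{itemize}
\item[(i)] For $x_k=ax_{k-1}+w_k$, every valid $W_1$-radius for the law of the trajectory is at least $c\,[\,b/\sqrt n+(t/n)^{1/r}]$.
\item[(ii)] Let $L_k=a^{k-1-t+b}$ for $k>t-b$, and $L_k=0$ otherwise. For $x_k=ax_{k-1}+L_kw_k$ and $p\in\{1,2\}$, every valid $W_p$-radius for the law of $x_t$ is at least $c\,\rho_p(b,n)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For $\tau=\infty$, both systems are the integrator. The proof identifies the source of each term.

(1) \textbf{Drift $b/\sqrt n$}. The mean of the noise is known only to within $n^{-1/2}$, and the system integrates this error over its memory.

(2) \textbf{Lattice effect $(b/\sqrt n)^{1/2}$}. If the state lives on a lattice, a small drift must be realized by rare jumps of unit length, which the quadratic cost penalizes.

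(3) \textbf{Rare disturbances $(t/n)^{1/r}$ and $(b/n)^{1/r}$}. A kind of disturbance that occurs once per horizon is observed only about $n/t$ times, and its distribution must be learned from those observations. For the state, $b$ replaces $t$.

\section{Linear Control Systems}

We return to the setting of~\cite{ALD}, with bounded noise:
\begin{equation}\label{eq:lti}
x_k=Ax_{k-1}+Bu_{k-1}+Dw_k,\qquad u_k=Kx_k+v_k.
\end{equation}
The center used there is $(F_t)_\#\hP^{\otimes t}$, which corresponds to resampling with replacement. For linear dynamics this center can be kept, and the condition $n\ge2t$ can be dropped.

\begin{proposition}\label{prop:lti}
Consider~\eqref{eq:lti} with $\|D\|\le L$ and $\|(A+BK)^k\|\le Me^{-k/\tau}$ for all $k\ge0$, where $\tau\in[1,\infty]$. Let $p\in\{1,2\}$, $r\ne2p$, and $t,n\ge1$, and let $\varepsilon$ be as in~\eqref{eq:state}. For every distribution $\P$ on $\cW$, with probability at least $1-\beta$, the law of $x_t$ belongs to $\mathbb B^p_\varepsilon((F_t)_\#\hP^{\otimes t})$, simultaneously for all $x_0$ and all feedforward inputs $v_0,\dots,v_{t-1}$.
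\end{proposition}
\begin{proof}
See Appendix~\ref{app:lti}.
\end{proof}

\begin{example}
Let $A+BK=D=I$ and $r>4$, and fix the dimension and the confidence level. The set in~\cite[Proposition~4]{ALD} has transportation cost $|x-y|^2/t$ and, with the rate of~\cite{FG}, a transportation budget of order $tn^{-2/r}$. By Proposition~\ref{prop:lti}, the same center and cost remain valid with a budget of order
\[
t/n+n^{-1/2}+t^{-(1-2/r)}\,n^{-2/r}.
\]
The term that carries the curse of dimensionality now decreases with the horizon. The smaller set covers sampling error only, whereas the set in~\cite{ALD} also covers shifts of the noise distribution.
\end{example}

\section{Applications}

\subsection{Planning with Joint Risk Constraints}

Let $h$ be a Lipschitz function of the trajectory. An example is the largest constraint violation $h(\mathbf x)=\max_{s,j}(a_j^\top x_s+c_j)$, whose Lipschitz constant $\max_j|a_j|$ does not depend on $t$. The conditional value-at-risk at level $1-\alpha$ is $\mathrm{CVaR}^\mu_{1-\alpha}(h)=\inf_{u\in\R}\{u+\alpha^{-1}\E_\mu(h-u)_+\}$.

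\begin{corollary}
Let $r\ge3$ and $n\ge2t$. Let $\Theta$ be a finite set of controllers, fixed before sampling, whose closed-loop maps $F^\theta$ satisfy Assumption~\ref{ass} with common $L,M,\tau$. Let $\varepsilon$ be given by~\eqref{eq:path} with $\beta/|\Theta|$ in place of $\beta$. With probability at least $1-\beta$, for all $\theta\in\Theta$, all Lipschitz $h$, and all $\alpha\in(0,1)$,
\[
\Big|\mathrm{CVaR}_{1-\alpha}^{F^\theta_\#\Pt}(h)-\mathrm{CVaR}_{1-\alpha}^{F^\theta_\#\hQ}(h)\Big|\le\frac{\mathrm{Lip}(h)\,\varepsilon}{\alpha}.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:path} with a union bound, and note that $(h-u)_+$ is $\mathrm{Lip}(h)$-Lipschitz for every $u$.
\end{proof}

Both the controller in $\Theta$ and the constraints may thus be selected after the data have been seen. By Example~\ref{ex:limits}, some restriction on $\Theta$ is necessary.

\subsection{Rapidly Sampled Nonlinear Systems}

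Consider $x_k=x_{k-1}+\Delta f(x_{k-1})+\sqrt\Delta\,Dw_k$ with sampling period $\Delta$, a Lipschitz vector field $f$, $\|D\|\le1$, and $r\ge3$. We predict over a duration $T=t\Delta$ from a noise record of duration $T_0=n\Delta\ge2T$. Assumption~\ref{ass} holds with $L=\sqrt\Delta$, $M=e^{T\,\mathrm{Lip}(f)}$, and $\tau=\infty$. For fixed $M$, $d$, and $\beta$, stepwise propagation gives a radius of order $T\,T_0^{-1/r}\Delta^{1/r-1/2}$, which diverges polynomially as $\Delta\to0$. Theorem~\ref{thm:path} gives the order
\[
\log^{5/2}(2T/\Delta)\left[\frac T{\sqrt{T_0}}+\sqrt\Delta\,\Big(\frac T{T_0}\Big)^{1/r}\right].
\]
The nonparametric term vanishes as $\Delta\to0$, and the other term grows only logarithmically.

\section{Future Work}

We do not know whether any logarithmic factor is needed in Theorem~\ref{thm:path}. The critical dimensions $r=2p$, unbounded noise, the quadratic cost on trajectories, and the optimal dependence on $d$ and $M$ are not treated here. Numerical certificates will also require careful estimates of the constant $C$.

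\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Technical Preliminaries}

We use two standard properties of $\|\cdot\|_\psi$. If $X\ge0$ is a function of independent variables, and changing the $i$th variable changes $X$ by at most $\kappa_i$, then McDiarmid's inequality gives
\begin{equation}\label{eq:mcd}
\|X\|_\psi\le\E X+C\Big(\sum_i\kappa_i^2\Big)^{1/2}.
\end{equation}
If $p\in\{1,2\}$ and $\zeta$ is an auxiliary variable independent of the samples, then Minkowski's inequality gives, for nonnegative functions $X,X_\zeta$ of the samples,
\begin{equation}\label{eq:mink}
X^p\le\E_\zeta X_\zeta^p\quad\Longrightarrow\quad\|X\|_\psi^p\le\E_\zeta\|X_\zeta\|_\psi^p.
\end{equation}

A finite-dimensional normed space has \emph{martingale constant} $S\ge1$ if $\E\|\sum_k\Delta_k\|^2\le S^2\sum_k\E\|\Delta_k\|^2$ for all martingale differences $\Delta_k$. Euclidean spaces have $S=1$, and subspaces of $L^q$ with $q\ge2$ have $S=\sqrt{q-1}$~\cite{Pinelis}. For $q=2+\log t$, the norm $(\sum_s|x_s|^q)^{1/q}$ embeds isometrically in $L^q$ and is within a factor $e$ of $\|\cdot\|_\infty$. Hence the trajectory space has $S=e\sqrt q$.

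The first lemma is the Efron--Stein inequality mentioned above. Its proof lifts a reversible chain from distributions to points, in the spirit of~\cite{ANN}, and then uses the forward--backward martingale decomposition of~\cite{NPSS}.

\begin{lemma}\label{lem:ES}
Let $\omega=(\omega_1,\dots,\omega_n)$ have independent entries. Let $\Phi(\omega)$ be a distribution with finite second moment on a space with martingale constant $S$, depending measurably on $\omega$. Suppose that $W_2(\Phi(\omega),\Phi(\omega'))\le\kappa_i$ whenever $\omega$ and $\omega'$ differ only in entry $i$. Then, with $\kappa^2=\sum_i\kappa_i^2$,
\[
\|W_2(\Phi(\omega),\E\Phi(\omega))\|_\psi\le CS\kappa.
\]
\end{lemma}
\begin{proof}
Select optimal couplings $\pi_{\omega,\omega'}$ of $\Phi(\omega)$ and $\Phi(\omega')$ measurably~\cite[Corollary~5.22]{Villani}. After averaging $\pi_{\omega,\omega'}$ with the transpose of $\pi_{\omega',\omega}$, we may assume that each is the transpose of the other.

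Define a Markov chain $(\omega^k,y_k)$ as follows. Start from $\omega^0\sim\omega$ and $y_0\sim\Phi(\omega^0)$. Obtain $\omega^{k+1}$ by redrawing a uniformly chosen entry of $\omega^k$. Then draw $y_{k+1}$ from $\pi_{\omega^k,\omega^{k+1}}$ conditioned on its first coordinate being $y_k$. The chain is stationary and reversible, and $\E\|y_1-y_0\|^2\le\kappa^2/n$. Given the whole sequence $(\omega^k)_k$, each $y_k$ has law $\Phi(\omega^k)$.

Let $u_k=\E[y_{k+1}-y_k\mid\omega^k,y_k]$. The variables $\Delta_k=y_k-y_{k-1}-u_{k-1}$ are martingale differences. By reversibility, the variables $\Delta_k'=y_{k-1}-y_k-u_k$ are martingale differences in reversed time. Each has $L^2$ norm at most $2\kappa/\sqrt n$, and
\[
\sum_{k=1}^m(\Delta_k-\Delta'_k)=2(y_m-y_0)+u_m-u_0.
\]
It follows that
\[
\E W_2^2(\Phi(\omega^0),\Phi(\omega^m))\le\E\|y_m-y_0\|^2\le9S^2m\kappa^2/n.
\]
Now let $m$ be Poisson with mean $n\log2$, so that each entry is redrawn independently with probability $1/2$. Let $\omega'$ be an independent copy of $\omega$, and let $\omega''$ take each entry from $\omega$ or $\omega'$ according to a fair coin. Both $(\omega,\omega'')$ and $(\omega',\omega'')$ are distributed as $(\omega^0,\omega^m)$. Convexity and the triangle inequality give
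\[
\E W_2^2(\Phi(\omega),\E\Phi(\omega))\le\E W_2^2(\Phi(\omega),\Phi(\omega'))\le36S^2\kappa^2.
\]
The claim follows from~\eqref{eq:mcd}.
\end{proof}

From now on, $\gamma$ is the standard Gaussian law of a vector $z=(z^1,\dots,z^H)$ made of $H$ Euclidean blocks. The next lemma is a blockwise form of the comparison between $W_2$ and a negative Sobolev norm~\cite{Peyre,Ledoux}.

\begin{lemma}\label{lem:gauss}
Let $q\ge\max\{2,\log H\}$. For $j\in[H]$, let $g_j\in L^q(\gamma)$ have mean zero in $z^j$ for every value of the other blocks. Suppose that $g=\sum_jg_j\ge-1$. Then there is a coupling of $Z\sim\gamma$ and $\bar Z\sim(1+g)\gamma$ with
\[
\big(\E\max_j|Z^j-\bar Z^j|^2\big)^{1/2}\le\pi e\max_j\|g_j\|_{L^q(\gamma)}.
\]
\end{lemma}
\begin{proof}
We use the Gaussian rotation of Maurey and Pisier. Freeze all blocks except the $j$th, let $X,Y$ be independent standard Gaussian vectors in that block, and define
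\[
V^j(x)=\int_0^{\pi/2}\E\big[Yg_j(x\cos\theta+Y\sin\theta)\big]\dd\theta.
\]
For each $\theta$, write $X=U\cos\theta-U'\sin\theta$ and $Y=U\sin\theta+U'\cos\theta$, where $U,U'$ are again independent standard Gaussian vectors. For smooth, compactly supported $\varphi$,
\[
\E\langle\nabla\varphi(X),V^j(X)\rangle=-\int_0^{\pi/2}\frac{\mathrm d}{\mathrm d\theta}\E\big[\varphi(U\cos\theta-U'\sin\theta)g_j(U)\big]\dd\theta=\E[\varphi(U)g_j(U)].
\]
Since $|\E[Yh(Y)]|\le\|h\|_{L^2}\le\|h\|_{L^q}$ for any $h$, we also have $\|V^j\|_{L^q(\gamma)}\le\frac\pi2\|g_j\|_{L^q(\gamma)}$.

Now unfreeze the blocks, and put $V=(V^1,\dots,V^H)$ and $\|V\|=\max_j|V^j|$. Then $\int\varphi g\dd\gamma=\int\langle\nabla\varphi,V\rangle\dd\gamma$. Moreover, $H^{1/q}\le e$ gives
\[
\Big(\int\|V\|^2\dd\gamma\Big)^{1/2}\le\Big(\sum_j\|V^j\|_{L^q(\gamma)}^q\Big)^{1/q}\le\frac{\pi e}2\max_j\|g_j\|_{L^q(\gamma)}.
\]
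The curve $\gamma_s=(1+sg)\gamma$, $s\in[0,1]$, solves the continuity equation with velocity $v_s=V/(1+sg)$. As $1+sg\ge1-s$, we have $\int_0^1\!\int|v_s|^{3/2}\dd\gamma_s\dd s<\infty$. Under this condition, the superposition principle~\cite[Theorem~8.2.1]{AGS} provides a random absolutely continuous curve with $Z_s\sim\gamma_s$ and $\dot Z_s=v_s(Z_s)$. Finally,
\[
(\E\|Z_1-Z_0\|^2)^{1/2}\le\int_0^1\Big(\int\frac{\|V\|^2}{1+sg}\dd\gamma\Big)^{1/2}\dd s\le2\Big(\int\|V\|^2\dd\gamma\Big)^{1/2}.\qedhere
\]
\end{proof}

The last preliminary rests on Lasry--Lions regularization~\cite{LL}. It is related to the known bounds on $W_2^2$ by the Zolotarev distance~\cite{Rio,BB}.

\begin{lemma}\label{lem:dual}
For compactly supported distributions $\mu,\nu$ on $\R^d$, there is a function $g$ with $1$-Lipschitz gradient such that
\[
W_2^2(\nu,\mu)\le4\int g\dd(\nu-\mu)-\int|\nabla g|^2\dd\mu.
\]
\end{lemma}
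\begin{proof}
By duality, $\frac12W_2^2(\nu,\mu)=\int\varphi\dd\nu-\int\chi\dd\mu$, where $\varphi=\frac12|\cdot|^2-u$ and $\chi=u^*-\frac12|\cdot|^2$ for a finite convex function $u$ with conjugate $u^*$. In particular, $\varphi(x)-\chi(y)\le\frac12|x-y|^2$. Define
\[
f(z)=\sup_x\{\varphi(x)-|x-z|^2\}=\big(u+\tfrac12|\cdot|^2\big)^*(2z)-|z|^2.
\]
The conjugate of a $1$-strongly convex function is convex with $1$-Lipschitz gradient. Thus the Hessian of $f$ lies between $-2I$ and $2I$ almost everywhere, and $\nabla f$ is $2$-Lipschitz. Clearly $\varphi\le f$. From $\frac12|x-y|^2\le|x-z|^2+|z-y|^2$ we get $f(z)\le\chi(y)+|z-y|^2$. Taking $z=y+\nabla f(y)/4$ yields $\chi\ge f+|\nabla f|^2/8$. The claim holds with $g=f/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:labels}}\label{app:labels}

Under both $\tQ$ and $\Pt$, given the sequence of labels, the entries are independent and distributed as $\P$ conditioned on their cells. So it suffices to compare the laws of the label sequences. Let $\pi$ be the law of one label under $\P$. Let $\widehat\pi_{I,k}$ be the empirical law of the labels of the samples with indices outside $\{I_1,\dots,I_{k-1}\}$. Pinsker's inequality and the chain rule give
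\[
2\,\TV(\tQ,\Pt)^2\le\sum_{k=1}^t\E_I\,\KL(\widehat\pi_{I,k}\,\|\,\pi).
\]
For fixed $I$, the law $\widehat\pi_{I,k}$ is built from $n'=n-k+1\ge n/2$ i.i.d.\ labels. By~\cite{Agrawal}, such an empirical law on $N$ points satisfies $\E\exp(\frac{n'}2\KL(\widehat\pi_{I,k}\|\pi))\le2^{N-1}$. Hence $\|\KL(\widehat\pi_{I,k}\|\pi)^{1/2}\|_\psi^2\le CN/n$, and~\eqref{eq:mink} concludes the proof.

\subsection{Proof of Theorem~\ref{thm:path}}\label{app:path}

Split $[t]$ into the blocks $\cB_j=\{(j-1)b+1,\dots,jb\}\cap[t]$, $j\in[H]$, where $H=\lceil t/b\rceil$. Fix $q\ge\max\{2,\log H\}$.

\begin{definition}\label{def:smooth}
A continuous map $\Psi(\bw,z)$ with values in a normed space is a \emph{smoothing at scale $\delta$ with constant $\Lambda$} if:
\begin{itemize}
\item[(a)] $\|\Psi(\bw,z)-\Psi(\bw,\bar z)\|\le\Lambda\delta\max_j|z^j-\bar z^j|$.
\item[(b)] Whenever $\bw'$ differs from $\bw$ in a single entry $k\in\cB_j$, by at most $\delta$, we have $\Psi(\bw',\cdot)_\#\gamma=\Psi(\bw,\cdot)_\#(\lambda\gamma)$. Here $\lambda\ge0$ satisfies $\|\lambda\|_{L^q(\gamma)}\le2$ and has mean one in $z^j$ for every value of the other blocks.
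\end{itemize}
For a distribution $\nu$ on $\cW^t$, we write $\Psi\nu=\Psi_\#(\nu\otimes\gamma)$.
\end{definition}

\textbf{Step 1}: We bound the error within the cells. Let $\Psi$ be a smoothing at scale $\delta$ into a space with martingale constant $S$. Let $\tQ$ be defined by~\eqref{eq:tQ} from $N$ cells of diameter at most $\delta$. We claim that
\begin{equation}\label{eq:within}
\|W_2(\Psi\hQ,\Psi\tQ)\|_\psi\le CS\Lambda\delta\,\frac{b+\sqrt{tN}}{\sqrt n}.
\end{equation}

Condition on the labels. The samples are then independent, each is confined to its cell, and $\Psi\hQ$ has mean $\Psi\tQ$. In order to apply Lemma~\ref{lem:ES}, we replace $\hw i$ by another point $w^\circ$ of the same cell. Let $m$ be the number of samples in this cell.

Draw $I$ and put $\bw=(\hw{I_1},\dots,\hw{I_t})$. Let $\mathcal K$ be the set of positions $k$ at which $w_k$ lies in this cell, and let $T=|\mathcal K|\le m$ and $T_j=|\mathcal K\cap\cB_j|$. Modify at most one entry of $\bw$, as follows. Each $k\in\mathcal K$ is selected with probability $1/(m+1)$, and the selected entry is overwritten by $w^\circ$. With probability $1-T/(m+1)$, nothing is changed. Let $\mathbb Q^+$ be the law of the result.

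Write $(m)_T=m(m-1)\cdots(m-T+1)$. Given $\mathcal K$ and the entries outside it, the entries in $\mathcal K$ now form a uniform draw without replacement from the $m$ samples together with $w^\circ$. Indeed, an arrangement without $w^\circ$ and an arrangement with $w^\circ$ have respective probabilities
\[
\frac{1-T/(m+1)}{(m)_T}=\frac1{(m+1)_T}\qquad\text{and}\qquad\frac1{(m+1)\,(m)_{T-1}}=\frac1{(m+1)_T}.
\]
So $\mathbb Q^+$ is unchanged when $\hw i$ and $w^\circ$ swap roles, and it suffices to bound $W_2(\Psi\hQ,\Psi\mathbb Q^+)$.

Given $I$, property (b) shows that the smoothed law of the modified sequence is $\Psi(\bw,\cdot)_\#((1+\sum_jg_j)\gamma)$, where
\[
g_j=\frac1{m+1}\sum_{k\in\mathcal K\cap\cB_j}(\lambda_k-1),\qquad\|g_j\|_{L^q(\gamma)}\le\frac{3T_j}m.
\]
Lemma~\ref{lem:gauss}, property (a), and convexity give
\[
W_2^2(\Psi\hQ,\Psi\mathbb Q^+)\le C\Lambda^2\delta^2m^{-2}\,\E_I\max_jT_j^2.
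\]
Each $T_j$ is hypergeometric, with mean $|\cB_j|m/n$ and variance at most its mean. Therefore
\[
\E_I\max_jT_j^2\le2(bm/n)^2+2\sum_j\mathrm{Var}(T_j)\le2(bm/n)^2+2tm/n.
\]
Lemma~\ref{lem:ES} thus applies with $\kappa_i^2=C\Lambda^2\delta^2\big(b^2/n^2+t/(nm)\big)$. The sum of $1/m$ over all samples is the number of occupied cells, so $\kappa^2\le C\Lambda^2\delta^2(b^2+tN)/n$. This bound does not depend on the labels, and~\eqref{eq:within} follows.

\smallskip
\textbf{Step 2}: We construct a smoothing of the trajectory. Let $q=2+\log t$ and $\ell=1+\lfloor\log_2b\rfloor\le2q$.

Write a time $s\in\cB_j$ as $s=(j-1)b+u$ with $u\in[b]$. Define its parent $s^-$ by subtracting from $s$ the largest power of two that divides $u$. The integer interval $(s^-,s]$ lies in $\cB_j$. Within a block, distinct intervals of the same length are disjoint, so each time lies in at most $\ell$ of these intervals. Let $\mathcal A(s)=\{s,s^-,s^{--},\dots\}\setminus\{0\}$. Passing to the parent deletes one nonzero binary digit of $u$, so $\mathcal A(s)$ has at most $\ell$ elements in each block.

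Let $\phi_s(y;\bw)$ be the state of~\eqref{eq:sys} at time $s$ when it is started from $y$ at time $s^-$. For $z=(z_1,\dots,z_t)\in(\R^d)^t$, with blocks $z^j=(z_s)_{s\in\cB_j}$, define $\Psi_\delta(\bw,z)=(y_1,\dots,y_t)$ by
\[
y_0=x_0,\qquad y_s=\phi_s(y_{s^-};\bw)+\sigma z_s,\qquad\sigma=ML\delta\sqrt{q\ell}.
\]
Then $\Psi_\delta(\bw,0)=F(\bw)$. Moreover, $y_s$ is the state at time $s$ of the system in Assumption~\ref{ass}(ii), with inputs $\xi_k=\sigma z_k$ for $k\in\mathcal A(s)$ and $\xi_k=0$ otherwise. If $H>1$, then $b\ge\tau$, so a time $k$ that lies $i\ge1$ blocks before $s$ has $e^{-(s-k)/\tau}\le e^{-(i-1)}$. Since $1+\sum_{i\ge1}e^{-(i-1)}<3$, the outputs for $z$ and $\bar z$ satisfy
\begin{equation}\label{eq:tree}
|y_s-\bar y_s|\le3M\sigma\max_j\sum_{k\in\mathcal A(s)\cap\cB_j}|z_k-\bar z_k|.
\end{equation}
By the Cauchy--Schwarz inequality, (a) holds with $\Lambda=3M^2L\ell\sqrt q$.

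For (b), note that $\Psi_\delta(\bw,\cdot)_\#\gamma$ has density proportional to $\prod_s\exp(-|y_s-\phi_s(y_{s^-};\bw)|^2/(2\sigma^2))$. The ratio of the densities for $\bw'$ and $\bw$, evaluated at $\Psi_\delta(\bw,z)$, is
\[
\lambda(z)=\prod_s\exp\big(\langle v_s,z_s\rangle-\tfrac12|v_s|^2\big),\qquad v_s=\frac{\phi_s(y_{s^-};\bw')-\phi_s(y_{s^-};\bw)}\sigma.
\]
Here $v_s$ depends only on $z_1,\dots,z_{s-1}$. It vanishes unless the changed entry $k$ lies in $(s^-,s]$, which leaves at most $\ell$ times $s$, all in $\cB_j$. Changing $w_k$ amounts to an input of size at most $L\delta$ at time $k$, so Assumption~\ref{ass} gives $|v_s|\le ML\delta/\sigma=(q\ell)^{-1/2}$. Integrating over $z_s$, $s\in\cB_j$, in decreasing order of $s$, we find that $\lambda$ has mean one in $z^j$ and that $\int\lambda^q\dd\gamma\le e^{(q-1)/2}$. This proves (b).

Finally, take $\bar z=0$ in~\eqref{eq:tree} and use $\E\max_s|Z_s|\le\sqrt d+\sqrt{2\log t}$ for $Z\sim\gamma$. With $\Gamma=CM^2L\sqrt d\,q^{5/2}$ and $S=e\sqrt q$, we obtain, for all $\bw$ and $\delta$,
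\begin{equation}\label{eq:approx}
\E\|\Psi_\delta(\bw,Z)-F(\bw)\|_\infty\le\Gamma\delta\qquad\text{and}\qquad S\Lambda\le\Gamma.
\end{equation}

\smallskip
\textbf{Step 3}: We sum over scales. Let $\delta_i=2^{-i}$. For $i\ge1$, the Voronoi cells of a maximal $\delta_i/2$-separated set partition $\cW$ into $N_i\le(5/\delta_i)^r$ cells of diameter at most $\delta_i$. For $i=0$, use the single cell $\cW$. Let $\tQ_i$ be the corresponding distributions~\eqref{eq:tQ}, so that $\tQ_0=\Pt$.

Put $\delta_*=5(t/n)^{1/r}$. Let $J$ be the largest $i\ge0$ with $\delta_i\ge\delta_*$, or $J=0$ if there is none. Then $\delta_J\le2\delta_*$ and $\sqrt{tN_i/n}\le(\delta_*/\delta_i)^{r/2}$. For $p\in\{1,2\}$ and $r\ne2p$, summing a geometric series gives
\begin{equation}\label{eq:dyadic}
\delta_J^p+\sum_{i=0}^J\delta_i^p\sqrt{tN_i/n}\le C\Big[(t/n)^{p/r}+\sqrt{t/n}\Big].
\end{equation}
The constant is universal. For $r>2p$, the bounds on the terms with $i\ge1$ grow by a factor at least $\sqrt2$ per step and end below $\delta_*^p$. For $r<2p$, they decay by such a factor, and $r\le3$.

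Abbreviate $\TV_i=\TV(\tQ_i,\Pt)$ and $U_{l,i}=W_2(\Psi_{\delta_l}\hQ,\Psi_{\delta_l}\tQ_i)$. Let $h$ be a $1$-Lipschitz function of the trajectory, and set $h_i(\bw)=\E h(\Psi_{\delta_i}(\bw,Z))$. By~\eqref{eq:approx}, $|h\circ F-h_i|\le\Gamma\delta_i$. Decompose
\[
h\circ F=(h\circ F-h_J)+\sum_{i=1}^J(h_i-h_{i-1})+h_0.
\]
Integrate against $\hQ-\Pt$, writing this measure as $(\hQ-\tQ_i)+(\tQ_i-\Pt)$ in the $i$th term of the sum. Taking the supremum over $h$ gives
\begin{equation}\label{eq:chain}
W_1(F_\#\hQ,F_\#\Pt)\le2\Gamma\delta_J+\sum_{i=1}^J\big(U_{i,i}+U_{i-1,i}+6\Gamma\delta_i\TV_i\big)+U_{0,0}.
\end{equation}
By Lemma~\ref{lem:labels}, \eqref{eq:within}, \eqref{eq:approx}, and~\eqref{eq:dyadic}, the right-hand side has $\psi$-norm at most
\[
C\Gamma\Big[b/\sqrt n+(t/n)^{1/r}+\sqrt{t/n}\Big].
\]
For $r\ge3$ we have $\sqrt{t/n}\le(t/n)^{1/r}$. Since $q\le C\log(2t)$, the theorem follows from~\eqref{eq:tail}.

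\subsection{Proof of Theorem~\ref{thm:state}}\label{app:state}

\textbf{Step 1}: Let $G:\cW^t\to\R^d$ be $1$-Lipschitz in each argument, and let $n\ge2t$. With $\widehat\mu=G_\#\hQ$ and $\mu=G_\#\Pt$, we show that
\begin{equation}\label{eq:oneblock}
\|W_p(\widehat\mu,\mu)\|_\psi\le C\sqrt d\,\rho_p(t,n).
\end{equation}

Take a single block, so that $b=t$ and $H=1$, and let $q=2$. The map $\Psi_\delta(\bw,z)=G(\bw)+\delta z$, with $z\in\R^d$, is a smoothing at scale $\delta$ with $\Lambda=S=1$. Indeed, $\lambda(z)=\exp(\langle v,z\rangle-|v|^2/2)$ with $|v|\le1$, so $\|\lambda\|_{L^2(\gamma)}\le\sqrt e$. Moreover, \eqref{eq:approx} holds for $G$ with $\Gamma=\sqrt d$. Thus~\eqref{eq:chain} and the estimate that follows it prove~\eqref{eq:oneblock} for $p=1$.

For $p=2$, take $g$ from Lemma~\ref{lem:dual} with $\nu=\widehat\mu$, and let $g_i(x)=\E g(x+\delta_iZ)$. We decompose $g=(g-g_J)+\sum_{i=1}^J(g_i-g_{i-1})+g_0$, where $|g-g_J|\le d\delta_J^2/2$.

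For $i\ge1$, we have $(g_i-g_{i-1})(x)=\E h(x+\delta_iZ)$ with $h(x)=g(x)-\E g(x+\sqrt3\,\delta_iZ)$. This function satisfies $|h|\le\frac32d\delta_i^2$ and $|\nabla h|\le\sqrt{3d}\,\delta_i$. Inserting $\tQ_i$ as before, we obtain
\[
\int(g_i-g_{i-1})\dd(\widehat\mu-\mu)\le\sqrt{3d}\,\delta_iU_{i,i}+3d\delta_i^2\,\TV_i.
\]
For the last term, let $u=\|\nabla g\|_{L^2(\mu)}$, so that $\|\nabla g\|_{L^2(\mu*\gamma)}\le u+\sqrt d$. A Taylor expansion along an optimal coupling of $\mu*\gamma$ and $\widehat\mu*\gamma$ gives
\[
\int g_0\dd(\widehat\mu-\mu)\le(u+\sqrt d)\,U_{0,0}+\tfrac12U_{0,0}^2.
\]
Since $4uU_{0,0}-u^2\le4U_{0,0}^2$, Lemma~\ref{lem:dual} yields $W_2^2(\widehat\mu,\mu)\le C(R+U_{0,0}^2)$, where
\[
R=d\delta_J^2+\sum_{i=0}^J\big(\sqrt d\,\delta_iU_{i,i}+d\delta_i^2\,\TV_i\big).
\]
By Lemma~\ref{lem:labels}, \eqref{eq:within}, and~\eqref{eq:dyadic}, we have $\|R\|_\psi\le Cd\,[t/\sqrt n+(t/n)^{2/r}]$ and $\|U_{0,0}\|_\psi\le Ct/\sqrt n$. As $\|\sqrt R\|_\psi\le\|R\|_\psi^{1/2}$, this proves~\eqref{eq:oneblock}.

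\smallskip
\textbf{Step 2}: We account for the fading memory. Cut $[t]$ backward in time into the windows $\mathcal C_j=\{k\in[t]:jb\le t-k<(j+1)b\}$, $0\le j<\lceil t/b\rceil$. By Assumption~\ref{ass}, $F_t$ is $MLe^{-j}$-Lipschitz in each entry of $\mathcal C_j$.

Let $\mu_j$ be the law of $x_t$ when the entries in $\mathcal C_0,\dots,\mathcal C_{j-1}$ are drawn from the samples without replacement, and all other entries are drawn independently from $\P$. This sequence starts at $(F_t)_\#\Pt$ and ends at $(F_t)_\#\hQ$.

To compare $\mu_{j+1}$ with $\mu_j$, let $\zeta$ consist of the sample indices used in the windows of index below $j$ and of the noise values in the windows of index above $j$. Given $\zeta$ and the samples it uses, $x_t$ is a fixed function of the entries in $\mathcal C_j$. The remaining samples are still i.i.d., and their number is at least $n-t+|\mathcal C_j|\ge\max\{n/2,2|\mathcal C_j|\}$. Convexity, \eqref{eq:mink}, and~\eqref{eq:oneblock} give
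\[
\|W_p(\mu_{j+1},\mu_j)\|_\psi\le CMLe^{-j}\sqrt d\,\rho_p(b,n).
\]
Summing over $j$ and applying~\eqref{eq:tail} completes the proof.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Assumption~\ref{ass} is immediate for both systems. Note that $a^{b-1}\ge1/e$, and that $x_t=a^{b-1}\sum_{k>t-b}w_k$ in case (ii). Let $\varepsilon$ be a valid radius. It suffices to bound $\varepsilon$ below by each term separately, which we do by standard testing arguments.

\smallskip
\textbf{Step 1}: We treat the parametric terms. Fix a unit vector $v$, and let $\P_\pm$ give mass $\frac12\pm\frac1{10\sqrt n}$ to $v/2$ and the remaining mass to $-v/2$. Then $\KL(\P_+^{\otimes n}\|\P_-^{\otimes n})\le1/10$, so the laws of the two data sets have total variation distance below $1/2$. Some data set therefore yields a center within $\varepsilon$ of both true laws, and these laws are within $2\varepsilon$ of each other.

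In both systems, the two means of $x_t$ differ by at least $b/(5e\sqrt n)$. Hence $\varepsilon\ge cb/\sqrt n$. In case (ii), both laws of $x_t$ live on a common arithmetic progression with spacing at least $1/e$. They therefore satisfy $W_2^2\ge W_1/e$, which gives $\varepsilon\ge c(b/\sqrt n)^{1/2}$ for $p=2$.

\smallskip
\textbf{Step 2}: We treat the nonparametric term. Let $m=t$ in case (i) and $m=b$ in case (ii). Put $N=\lceil100n/m\rceil$ and $\eta=\frac12(2N+1)^{-1/r}\ge c(m/n)^{1/r}$. By a volume comparison, $\cW$ contains points $u_1^\pm,\dots,u_N^\pm$ at distance at least $\eta$ from each other and from the origin. For $\theta\in\{+,-\}^N$, let $\P_\theta$ give mass $1/(10mN)$ to each $u_i^{\theta_i}$ and the remaining mass to the origin.

Draw $\theta$ uniformly and then draw $n$ samples from $\P_\theta$. Obtain $\theta'$ by keeping the signs revealed by the samples and redrawing the others uniformly. The joint law of $\theta'$ and the samples equals that of $\theta$ and the samples. So, with probability at least $1/2$, the center is within $\varepsilon$ of the true laws for both $\theta$ and $\theta'$.

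The expected number of revealed signs is at most $n/(10m)\le N/1000$. Hence at most $N/10$ signs are revealed, except with probability $0.01$. On that event, Chebyshev's inequality shows that $\theta$ and $\theta'$ differ in at least $N/4$ places, except with probability $6.25/N<0.07$. Consequently, there exist $\theta,\theta'$ that differ in at least $N/4$ places and whose true laws are within $2\varepsilon$ in $W_1$.

For this pair, let $h(w)=\min\{\eta,\mathrm{dist}(w,\mathrm{supp}\,\P_\theta)\}$. Under $\P_{\theta'}$, with probability at least $0.1\cdot0.9/4>0.02$, exactly one of the last $m$ noise terms is nonzero and that term has $h=\eta$.

In case (i), the function $\max_kh(x_k-ax_{k-1})$ is $2$-Lipschitz on trajectories. It vanishes under $\P_\theta$ and has mean at least $0.02\eta$ under $\P_{\theta'}$.

In case (ii), the function $h(a^{1-b}x_t)$ is $e$-Lipschitz and has mean at least $0.02\eta$ under $\P_{\theta'}$. Under $\P_\theta$, it vanishes unless two or more of the last $m$ noise terms are nonzero, so its mean is at most $0.005\eta$.

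In both cases $\varepsilon\ge c\eta$, which completes the proof.

\subsection{Proof of Proposition~\ref{prop:lti}}\label{app:lti}

The initial state and the feedforward inputs translate the true law and the center by the same vector, so we may set them to zero. Both laws are then convolutions over the windows $\mathcal C_j$ of Appendix~\ref{app:state}. The distance $W_p$ is subadditive under convolution, and the gains in $\mathcal C_j$ are at most $MLe^{-j}$. It is therefore enough to prove that
\begin{equation}\label{eq:V}
\|W_p(G_\#\hP^{\otimes m},G_\#\P^{\otimes m})\|_\psi\le C\sqrt d\,\rho_p(m,n)
\end{equation}
for $G(\bw)=\sum_{k=1}^mG_kw_k$ with $\|G_k\|\le1$ and $m\le b$.

If $m>n/2$, the independent coupling bounds $W_2$ by $m|\overline w-\E w_1|+\sqrt{2m}$, where $\overline w$ is the sample mean. By~\eqref{eq:mcd}, this has $\psi$-norm at most $Cm/\sqrt n$.

If $m\le n/2$, draw $I_1,\dots,I_m$ independently and uniformly from $[n]$. Form $I'$ by keeping the first occurrence of each index and replacing the repeats by distinct, uniformly chosen indices outside the range of $I$. By symmetry, $I'$ is a uniform injection. Write
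\[
\sum_kG_k\big(\hw{I_k}-\hw{I'_k}\big)=\sum_{i=1}^nR_i\hw i,\qquad\text{where }\sum_iR_i=0.
\]
Let $m_i$ be the number of occurrences of $i$ in $I$. Then $\|R_i\|\le m_i-1$ if $m_i\ge1$, while $\|R_i\|\le1$ for each replacement index and $R_i=0$ otherwise. Hence $\sum_i\|R_i\|^2\le\sum_im_i(m_i-1)$, and the last sum has mean $m(m-1)/n$.

For fixed $(I,I')$, the vector $\sum_iR_i\hw i$ is centered, so~\eqref{eq:mcd} bounds the $\psi$-norm of its length by $C(\sum_i\|R_i\|^2)^{1/2}$. With $\hQ$ the resampling distribution of length $m$, \eqref{eq:mink} now gives
\[
\|W_2(G_\#\hP^{\otimes m},G_\#\hQ)\|_\psi\le Cm/\sqrt n.
\]
Together with~\eqref{eq:oneblock}, this proves~\eqref{eq:V}. Summing over the windows and applying~\eqref{eq:tail} proves the proposition.

\end{document}
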